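# Reachability and Coverage Planning with Sight-Moveable Relays and an Unrestricted Base

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider anonymous agents that may share nodes and must stay connected to a base. Charrier, Queffelec, Sankur and Schwarzentruber showed that reachability and coverage are tractable on sight-moveable graphs, where no communication passes through an obstacle. We remove this restriction from all links of the base, keeping it only between agents. On the resulting class, coverage is solvable in polynomial time and is P-complete, although shortest plans can have superpolynomial length. If the zone served by the base has a bounded number of connected pieces, both problems are in NLOGSPACE. Without that bound, reachability is PSPACE-complete. Finally, both problems are PSPACE-complete if a single unrestricted link between two nodes other than the base may be added to a sight-moveable graph.

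## 1 Introduction

Drones that inspect a disaster area relay their data to a supervisor through one another. Links between drones typically need a line of sight. The supervisor is less constrained: it may use a powerful antenna, several wired ground stations, or whatever remains of a cellular network. The places from which it can be contacted directly then form a zone of arbitrary shape, often in many pieces. A fleet can exploit this by migrating from piece to piece.

Planning for connected agents is PSPACE-complete in general [Tateo et al., 2018; Charrier et al., 2019]. The main theorem of Charrier et al. [2019; 2020] is that reachability and coverage become easy on *sight-moveable* graphs. There, every configuration is reachable, and $n$ agents can cover the graph exactly when every node is within $n$ communication hops of the base. Their hypothesis applies to the base as well, and forces its zone to be in one piece.

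Our main result extends tractability to *free-base* graphs, in which the links of the base are exempt from the sight-moveable condition. We call the pieces of the zone *islands*.

- Coverage is in P on all free-base graphs, and the least sufficient number of agents can be computed in polynomial time.
- For every fixed $r$, reachability and coverage are in NLOGSPACE (NL) on free-base graphs with at most $r$ islands. Sight-moveable graphs have one island.

The hop criterion no longer applies to these graphs. Moreover, a shortest covering plan can have length $2^{\Omega(|V|^{1/3})}$, so a polynomial algorithm cannot write a plan out. We instead show that all simultaneous moves of a fleet are generated by one rule, which transfers one agent between two islands. We then analyse this rule by induction on the size of the fleet.

We also prove matching lower bounds. On free-base graphs, coverage is P-hard and reachability is PSPACE-hard. Both problems are NL-hard with two islands. The role of the base is essential: exempting one link that does not touch it makes both problems PSPACE-complete.

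As for sight-moveable graphs, we assume throughout that agents are anonymous, may share nodes and may wait, that movement is undirected, and that adjacent nodes communicate.

Section 2 fixes the model. Section 3 treats a single exempt link, Section 4 free-base graphs, and Section 5 the case of few islands. Sections 6 and 7 discuss related work and open questions.

## 2 Preliminaries

### 2.1 Topological graph

**Definition 1 (Topological graph).** A topological graph $G=\langle V,\to,\frown\rangle$ consists of a finite set $V$ of nodes with a base $B\in V$, a movement relation $\to$, and a symmetric communication relation $\frown$. In this paper, $\to$ is always symmetric and reflexive, and $v\to w$ implies $v\frown w$.

Let $N[v]=\{w: v\frown w\}$. A *route* from $v$ to $w$ is a movement path from $v$ to $w$ inside $N[v]$. A communication edge is *clear* if there is a route from each endpoint to the other.

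**Definition 2 (Sight-moveable graph [Charrier et al., 2019]).** A topological graph is sight-moveable if all its communication edges are clear.

**Definition 3 (Free-base graph).** A topological graph is free-base if all its communication edges not incident to $B$ are clear. Its *zone* is $Z=N[B]$. Its *islands* are the connected components of the movement graph induced on $Z$. We write $r$ for their number and $o$ for the island of $B$.

For example, place wired stations $B=B_1,\dots,B_k$ in a sight-moveable graph, and let $B$ communicate with every node of every $N[B_i]$. The result is free-base and has at most $k$ islands.

**Definition 4 (Single-exception graph).** A single-exception graph is obtained from a sight-moveable graph by adding one communication edge between two nodes other than $B$.

Our reductions join nodes $x,y$ in two ways.

- A *plain link* is a movement edge $xy$.
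- A *bent link* is a communication edge $xy$ that is not a movement edge, together with a fresh node $w$, its *apex*, and movement edges $xw$ and $wy$.

All communication edges created in this way are clear. An apex is never an inner node of a shortest communication path, even in an induced subgraph, because its two neighbors communicate.

### 2.2 Execution

**Definition 5 (Configuration).** A configuration of $n$ agents is a tuple $c\in V^n$, taken up to reordering, such that $\{B,c_1,\dots,c_n\}$ induces a connected communication graph.

A *step* $c\to c'$ is a pair of configurations with $c_i\to c'_i$ for all $i$. An *execution* is a sequence of consecutive steps. We write $c\equiv c'$ if some execution leads from $c$ to $c'$. Steps are reversible, so $\equiv$ is an equivalence relation. A configuration is *reachable* if it is equivalent to $\langle B,\dots,B\rangle$.

A *covering execution* starts and ends at $\langle B,\dots,B\rangle$ and visits every node. By reversibility, one exists iff each node is occupied in some reachable configuration.

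### 2.3 Decision problems

**Definition 6 (Reachability).** The input is a graph $G$ and a configuration $c$. The question is whether $c$ is reachable.

**Definition 7 (Coverage).** The input is a graph $G$ and a number $n$ in unary. The question is whether $n$ agents have a covering execution.

The subscripts $sm$, $se$, $fb$ and $fb[r]$ restrict these problems to sight-moveable graphs, single-exception graphs, free-base graphs, and free-base graphs with at most $r$ islands.

### 2.4 Known results

**Theorem 8 [Charrier et al., 2019].** *Reachability and Coverage are in PSPACE. In a sight-moveable graph every configuration is reachable, so $n$ agents have a covering execution iff every node is within $n$ communication hops of $B$.*

**Theorem 9 [Bonsma, 2013].** *Given two shortest paths between the same vertices of an undirected graph, it is PSPACE-complete to decide whether one can be rerouted into the other, that is, transformed through shortest paths by changing one vertex at a time.*

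**Theorem 10 [Brunner et al., 2020].** *Consider a square board filled with unit blocks except for one empty cell. Each block is fixed, slides only horizontally, or slides only vertically. It is PSPACE-complete to decide whether a given block can reach the left edge.*

We also use three classical facts. Undirected connectivity is in LOGSPACE [Reingold, 2008]. Evaluating monotone circuits is P-complete [Goldschlager, 1977]. Reachability in layered directed graphs is NL-complete.

## 3 Single-Exception Topological Graphs

We first show that the sight-moveable condition cannot be dropped at an arbitrary edge. An agent that depends on the exceptional edge forces the others to maintain a shortest path to that edge.

**Theorem 11.** *$\mathit{Reachability}_{se}$ and $\mathit{Coverage}_{se}$ are PSPACE-complete.*

*Proof.* Membership is in Theorem 8. We reduce from the problem of Theorem 9. Call the two endpoints $B$ and $u$, and identify a shortest $B$–$u$ path with its $m\ge1$ inner nodes. Let $P=(p_1,\dots,p_m)$ and $Q=(q_1,\dots,q_m)$ be the given paths. Delete all vertices and edges that lie on no shortest $B$–$u$ path. Every edge now joins consecutive distance layers.

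Add a fresh $B$–$u$ path $P'=(p'_1,\dots,p'_m)$ and the edges $p'_ip_{i+1}$ for $i<m$. Add a path $Q'$ for $Q$ in the same way. Call the resulting layered graph $L$. In $L$, the only shortest $B$–$u$ path through $p'_m$ is $P'$, and the only one through $q'_m$ is $Q'$.

Replacing $p'_m,\dots,p'_1$ in this order reroutes $P'$ into $P$, and likewise for $Q'$. Conversely, the map $p'_i\mapsto p_i$, $q'_i\mapsto q_i$ projects reroutings in $L$ to the original graph. So the instance is positive iff $P'$ can be rerouted into $Q'$ in $L$.

Build a sight-moveable graph $G_0$ as follows.

- Turn each edge of $L$ into a bent link.
- Add nodes $\alpha_1,\alpha_2,\beta_1,\beta_2,v,z$.
- Add the bent links $p'_m\alpha_1$, $\alpha_1\alpha_2$, $q'_m\beta_1$, $\beta_2v$, $vz$.
- Add the plain links $\alpha_2v$ and $\beta_1\beta_2$.

Let $G$ be $G_0$ with the additional communication edge $uv$, and let $n=m+3$. The communication distances from $B$ in $G_0$ are:

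| node | $u,\alpha_1,\beta_1$ | $\alpha_2,\beta_2$ | $v$, apex of $\beta_2v$ | $z$, apex of $vz$ |
|---|---|---|---|---|
| distance | $m+1$ | $m+2$ | $m+3$ | $m+4$ |

The target for Reachability is $\langle Q',u,v,z\rangle$. We show that a rerouting yields both this target and a covering execution, and that any visit to $z$ yields a rerouting.

($\Rightarrow$) The configuration $\langle P',u,\alpha_1,\alpha_2\rangle$ is reachable in $G_0$ by Theorem 8. The agent on $\alpha_2$ then steps to $v$, where it is connected through $u$.

The agent on $\alpha_1$ is now spare. It can follow routes to any neighbor in $G_0$ of $B$ or of the current path. To replace a path node $y$ by $y'$, it walks to $y'$, and the agent on $y$ becomes spare. In this way the path becomes $Q'$. The spare agent then walks to $\beta_1$, steps to $\beta_2$, and continues inside $N[v]$ to $z$.

This reaches the target and visits the apex of $vz$. Every other node is within $n$ hops of $B$ in $G_0$, so a covering execution exists.

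($\Leftarrow$) Call a configuration of $G$ *dependent* if it is not a configuration of $G_0$.

**Fact 12.** *A dependent configuration occupies $u$, $v$, and a shortest $B$–$u$ path of $L$.*

*Proof.* Both $u$ and $v$ are occupied, and exactly one of them is connected to $B$ through occupied nodes in $G_0$. If it were $v$, there would be at least $m+4$ agents. So it is $u$.

A shortest occupied $B$–$u$ path in $G_0$ avoids $v$ and all apexes, and hence lies in $L$. It has at most $n-2=m+1$ inner nodes. Since $L$ is bipartite, it has exactly $m$. ∎

In each dependent configuration, choose such a path and call it the *track*. One agent remains besides those needed on the track, $u$ and $v$. Call it the *spare*.

**Fact 13.** *The tracks of two consecutive dependent configurations differ in at most one node.*

*Proof.* An agent on a node of $L$ was on the same node or on an apex one step earlier. So an agent on the new track but outside the old one was the spare. ∎

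Let $W=N[v]\setminus\{u\}$. It consists of $v,\alpha_2,\beta_2,z$ and the apexes of $\beta_2v$ and $vz$.

**Fact 14.** *If $c\to c'$, where $c'$ is dependent and $c$ is not, then $c'$ has track $P'$ and exactly one agent in $W$.*

*Proof.* Take agents $i,k$ with $c'_i=v$ and $c'_k=u$. Then $c_i$ is $v$, $\alpha_2$ or an apex next to $v$, and $c_k$ is $u$ or an apex next to $u$.

Consider a shortest path of $G_0$ from $B$ to $c_i$ through nodes occupied in $c$. If it contained $c_k$, then $c_k=u$ and its length would be at least $(m+1)+3>n$. So it avoids $c_k$ and has length at most $m+2$. By the table, $c_i=\alpha_2$ and $c=\langle P',\alpha_1,\alpha_2,c_k\rangle$.

No agent other than $k$ is on an apex in $c$, so the agents on the track of $c'$ have not moved. The track is therefore $P'$. The spare comes from $\alpha_1$, so it is outside $W$. ∎

A configuration that occupies $z$ is dependent and has two agents in $W$. In an execution from the base to such a configuration, take the longest suffix of dependent configurations. By Fact 14, it starts with track $P'$ and one agent in $W$.

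At some step of this suffix the spare enters $W$. It can come only from $\beta_1$ or from the apex of $\alpha_1\alpha_2$. On that apex it would be disconnected, since $\alpha_1$ and $\alpha_2$ would be empty. So it is on $\beta_1$, where it can be connected only through $q'_m$. The track is then $Q'$, and Fact 13 gives a rerouting of $P'$ into $Q'$. ∎

## 4 Free-Base Topological Graphs

In this section $G$ is free-base. We show that Coverage is P-complete and Reachability is PSPACE-complete.

### 4.1 Handovers

Let $H$ be the graph on $V$ formed by the movement edges and by the communication edges not incident to $B$. Every edge of $H$ is clear. For islands $a,b$ and a node $x$, let $d(a,x)$ and $\delta(a,b)$ denote distances in $H$.

A *support forest* of a tuple $c$ is a rooted forest on the agents in which every root stands in $Z$, and every other agent stands at $H$-distance at most one from its parent. A tuple is a configuration iff it has a support forest: for the direct implication, make all agents in $Z$ roots and search breadth-first from them.

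The *profile* $\sigma$ of a support forest gives, for each island $a$, the number $\sigma(a)$ of agents in trees rooted in $a$. We write $s\cdot a$ for the profile with $s$ agents on $a$ and none elsewhere, and we add profiles pointwise.

Let $[\sigma]$ be any configuration with $\sigma(a)$ agents inside each island $a$. All choices are equivalent, because agents in $Z$ need no relay. The next lemma is the argument of Charrier et al. [2019], applied to each tree.

**Lemma 15.** *If $c$ has a support forest with profile $\sigma$, then $c\equiv[\sigma]$.*

*Proof.* Take a leaf that is not a root, and let all other agents wait. None of them depends on the leaf. It walks to its parent's node by reversing a route from that node, and so stays in contact with its parent. It continues in this way to the root's node, where we declare it a root. The profile is unchanged. Repeat until all agents are roots. ∎

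**Definition 16 (Handover).** Let $a\ne b$ be islands. A handover from $a$ to $b$ is available in a profile $\sigma$ if some movement edge $x\to y$, possibly a loop, satisfies
$$\sigma(a)\ge d(a,x)+1\qquad\text{and}\qquad\sigma(b)\ge d(b,y).$$
It decreases $\sigma(a)$ by one and increases $\sigma(b)$ by one.

The edge $y\to x$ undoes this handover. Sequences of handovers therefore define an equivalence relation $\sim$ on profiles. It is monotone: $\sigma\sim\sigma'$ implies $\sigma+\tau\sim\sigma'+\tau$.

**Lemma 17.** *Let $a\neq b$ and $\sigma(a)\ge1$.*

1. *If $\sigma(a)+\sigma(b)<\delta(a,b)$, no handover from $a$ to $b$ is available.*
2. *If $\sigma(a)+\sigma(b)>\delta(a,b)$, one is available. Hence these agents can be redistributed arbitrarily between $a$ and $b$.*
3. *If $\sigma(a)+\sigma(b)=\delta(a,b)$, one is available iff the $\sigma(a)$-th edge of some shortest $H$-path from $a$ to $b$ is a movement edge.*

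*Proof.* A handover along $x\to y$ gives
$$\delta(a,b)\le d(a,x)+1+d(b,y)\le\sigma(a)+\sigma(b).$$
This proves item 1. If equality holds throughout, then $x\ne y$ and $xy$ is the $\sigma(a)$-th edge of a shortest path. Conversely, such a movement edge satisfies Definition 16. This proves item 3. For item 2, take $x=y$ on a shortest path, at distance $\min(\sigma(a)-1,\delta(a,b))$ from $a$. ∎

We call the handovers of item 3 *tight*. In one step of an execution, many trees may break up and recombine. The following theorem shows that this achieves nothing beyond handovers.

**Theorem 18.** *Let $c,c'$ be configurations of $n$ agents that have support forests with profiles $\sigma,\sigma'$. Then $c\equiv c'$ iff $\sigma\sim\sigma'$. If $c\to c'$, then $O(n^2r^2)$ handovers suffice.*

*Proof.* ($\Leftarrow$) Consider a handover from $a$ to $b$ along $x\to y$. Place agents of $a$ on a shortest path from $a$ to $x$. Place agents of $b$ on a shortest path from $b$ to $y$, omitting $y$. Leave all other agents in their islands.

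This configuration has a support forest with the old profile. Moving the last agent of the first path from $x$ to $y$ gives a configuration with the new profile. Apply Lemma 15.

($\Rightarrow$) It suffices to treat one step $c\to c'$, possibly with $c=c'$, and arbitrary support forests $F,F'$. For an agent $i$, let $a_i$ and $b_i$ be the islands of its roots in $F$ and $F'$. Let $A_i$ and $A'_i$ be its sets of ancestors in $F$ and $F'$, both including $i$. Then
$$d(a_i,c_i)\le|A_i|-1,\qquad d(b_i,c'_i)\le|A'_i|-1,\qquad \delta(a_i,b_i)\le|A_i|+|A'_i|-1.\tag{1}$$

Call $i$ a *migrant* if $a_i\ne b_i$. We use induction on the number of migrants. With none, $\sigma=\sigma'$. If $i$ is the only one, then $\sigma(a_i)\ge|A_i|$ and $\sigma(b_i)\ge|A'_i|-1$. By (1), the edge $c_i\to c'_i$ gives a handover that turns $\sigma$ into $\sigma'$.

Now assume that there are at least two migrants. Call a set $X$ of agents a *prefix* if it is closed under $F'$-ancestors and under $F$-descendants. Moving only the agents of a prefix produces a configuration, supported by $F'$ on $X$ and by $F$ outside $X$. This splits the step into two steps, whose migrants are those inside and those outside $X$. If some prefix contains some but not all migrants, the induction hypothesis applies to both.

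Assume that no such prefix exists. Let $M$ be the graph on the islands with edges $a_ib_i$. For a set $D$ of islands, let $\sigma(D)=\sum_{a\in D}\sigma(a)$. Call $D$ *solid* for $\sigma$ if

- $D$ is connected by pairs $a,b\in D$ with $\delta(a,b)<\sigma(D)$, and
- the restriction of $\sigma$ to $D$ is equivalent to $\sigma(D)\cdot a$ for some $a\in D$.

By Lemma 17(2), the second condition then holds for every $a\in D$.

**Fact 19.** *Every connected component of $M$ is solid for $\sigma$.*

*Proof.* We maintain a partition of the islands into solid sets, each contained in a component of $M$. Initially the parts are singletons.

Suppose that some agent $i$ has $a_i\in D$ and $b_i\in D'$ for distinct parts $D,D'$. Choose such an agent with $|A'_i|$ minimum. Let $S$ and $S'$ be the sets of agents $k$ with $a_k\in D$ and $a_k\in D'$, respectively. Clearly $A_i\subseteq S$. Each $k\in A'_i\setminus\{i\}$ has $b_k=b_i$, so $a_k\in D'$ by minimality. Thus $A'_i\setminus\{i\}\subseteq S'$.

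We claim that $|S|+|S'|>\delta(a_i,b_i)$. Otherwise (1) forces $S=A_i$ and $S'=A'_i\setminus\{i\}$. Then $S'$ is a union of $F$-trees and is closed under $F'$-ancestors, so it is a prefix. Since $S=A_i$, the agent $i$ is a leaf of $F$, so $S'\cup\{i\}$ is a prefix too.

Take a migrant $k\ne i$. If $k\in S'$, the first prefix contains $k$ but not $i$. If $k\notin S'$, the second contains $i$ but not $k$. Both cases contradict our assumption, which proves the claim.

By solidity, we can gather the agents of $D$ on $a_i$ and those of $D'$ on $b_i$. By the claim and Lemma 17(2), we can then gather all of them on $a_i$. So $D\cup D'$ is solid, and we merge the two parts. The process stops when the parts are the components of $M$. ∎

The prefixes of the reversed step are the complements of the prefixes of $c\to c'$. Fact 19 therefore also shows that each component $D$ of $M$ is solid for $\sigma'$. Moreover $\sigma(D)=\sigma'(D)$. So $\sigma$ and $\sigma'$ are equivalent to the same profile, in which each component is gathered on one chosen island.

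For the count, splitting produces at most $n$ steps. Each needs $O(r)$ merges and relocations, and each of these takes $O(nr)$ handovers. ∎

### 4.2 Upper bounds

Define
$$\mathrm{Vis}(\sigma)=\{x\in V:\ \tau(a)>d(a,x)\text{ for some }\tau\sim\sigma\text{ and some island }a\}.$$
A tree rooted in $a$ can reach $x$ exactly when it has more than $d(a,x)$ agents. By Theorem 18, $\mathrm{Vis}(\sigma)$ is therefore the set of nodes that can be visited from $[\sigma]$. Coverage asks whether $\mathrm{Vis}(n\cdot o)=V$.

An *$s$-class* is a connected component of the graph joining islands $a,b$ when $\delta(a,b)<s$. By Lemma 17, $s$ gathered agents can travel freely within an $s$-class. In a fleet of $s$ agents, a handover between two $s$-classes requires the whole fleet to be on the two islands involved. Only polynomially many profiles have this form.

**Proposition 20.** *$\mathit{Coverage}_{fb}$ is in P. The least number of agents that have a covering execution, if there is one, is computable in polynomial time.*

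*Proof.* For $s=1,\dots,n$ in turn, we decide $s\cdot a\sim s\cdot b$ and compute $\mathrm{Vis}(s\cdot a)$ for all islands $a,b$.

Let $\Gamma_s$ be the undirected graph whose vertices are the profiles of $s$ agents on at most two islands. It has two kinds of edges:

- handovers between such profiles;
- *relocations*, joining $j\cdot a+(s-j)\cdot b$ to $j\cdot a'+(s-j)\cdot b$ whenever $1\le j<s$ and $j\cdot a\sim j\cdot a'$.

The graph has $O(r^2s)$ vertices and can be built from the results for smaller $s$. Fix an island $a_0$, and let $\mathcal C$ be the component of $s\cdot a_0$. By monotonicity, every profile in $\mathcal C$ is equivalent to $s\cdot a_0$.

**Fact 21.** *Every $\tau\sim s\cdot a_0$ has one of two forms.*

*(A) All agents are in one $s$-class $K$, and $s\cdot a\in\mathcal C$ for some $a\in K$, hence for all $a\in K$.*

*(B) $\tau=\tau_1+\tau_2$ with $\tau_1\sim j\cdot a$ and $\tau_2\sim(s-j)\cdot b$, where $1\le j<s$, the islands $a,b$ lie in different $s$-classes, and $j\cdot a+(s-j)\cdot b\in\mathcal C$.*

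*Proof.* Fewer than $s$ agents cannot leave an $s$-class on their own. So in form (B), $\tau_1$ lies in the class of $a$ and $\tau_2$ in the class of $b$.

The profile $s\cdot a_0$ has form (A). Let $\tau$ have one of the two forms, and let a handover from $e$ to $f$ turn it into $\tau'$.

If $e$ and $f$ are in the same class, the form is preserved. Indeed, in form (B) the handover is available in $\tau_1$ alone or in $\tau_2$ alone.

Otherwise $\delta(e,f)\ge s$, so $\tau(e)+\tau(f)=s$. Thus $\tau$ and $\tau'$ are adjacent vertices of $\Gamma_s$. In form (A), $\tau=s\cdot e\in\mathcal C$. In form (B), each of $\tau_1,\tau_2$ is on a single island, so two relocations show that $\tau\in\mathcal C$. In both cases $\tau'\in\mathcal C$. It has form (A) if $\tau'(e)=0$, and form (B) otherwise. ∎

A profile $s\cdot b$ cannot have form (B). Hence $s\cdot a_0\sim s\cdot b$ iff $s\cdot b\in\mathcal C$. Furthermore,
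$$\mathrm{Vis}(s\cdot a_0)=\bigcup_{s\cdot a\in\mathcal C}\{x:d(a,x)<s\}\ \cup\bigcup_{\substack{j\cdot a+(s-j)\cdot b\in\mathcal C\\ 1\le j<s}}\mathrm{Vis}(j\cdot a).$$
The inclusion $\supseteq$ follows from monotonicity. For $\subseteq$, let $\tau\sim s\cdot a_0$ and $\tau(e)>d(e,x)$. In form (A), $s\cdot e\in\mathcal C$, so $x$ is in the first union. In form (B), $\tau(e)$ equals $\tau_1(e)$ or $\tau_2(e)$, so $x$ is in the second.

Each round takes polynomial time. Finally, $|V|$ agents can visit every node connected to $B$ in $H$, and no fleet can visit any other node. So the least sufficient number is found among $s\le|V|$. ∎

Reachability also has two tractable cases with any number of islands.

**Proposition 22.** *$\mathit{Reachability}_{fb}$ is solvable in polynomial time if (i) the nodes of the target induce a connected subgraph of $H$, or (ii) no shortest $H$-path between two distinct islands uses a movement edge.*

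*Proof.* In case (i), the target has a support forest with one tree, and hence a profile $n\cdot a$. The previous proof decides whether $n\cdot o\sim n\cdot a$.

In case (ii), there are no tight handovers. Write a profile of the target as $\sum_i s_i\cdot a_i$ with all $s_i\ge1$, and let $K_i$ be the $s_i$-class of $a_i$. While there are $i\ne j$, $a\in K_i$ and $b\in K_j$ with $\delta(a,b)<s_i+s_j$, replace these two terms by $(s_i+s_j)\cdot a$. By Lemma 17(2), the profile stays equivalent.

At the end, the sets $K_i$ are disjoint. A handover from $a\in K_i$ to $b\notin K_i$ would need $\delta(a,b)<s_i+s_j$ if $b$ is in some $K_j$, and $\delta(a,b)<s_i$ otherwise. Both are impossible. So every equivalent profile has exactly $s_i$ agents in each $K_i$. The target is reachable iff one term remains and its class contains $o$. ∎

### 4.3 Lower bounds

We describe free-base graphs by *networks*. A network is a multigraph with a distinguished vertex $o$ and integer edge lengths of at least 2. An edge of length $\ell$ stands for a path of $\ell$ links, all bent unless stated otherwise. We add a base $B$ that has a movement edge to $o$ and communicates with every vertex of the multigraph.

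The resulting graph is free-base. Its islands correspond to the vertices of the network, with $B$ joining $o$, and $\delta$ is the distance in the network.

**Proposition 23.** *$\mathit{Coverage}_{fb}$ is P-hard under logarithmic-space reductions.*

*Proof.* Take a monotone circuit with gates $1,\dots,m$ in topological order and output $m$. Describe each gate by a list of *clauses*, which are sets of earlier gates. A gate is true iff all members of one of its clauses are true. This covers conjunctions, disjunctions and both constants.

Let $s_g=2g+1$. For each gate $g$, add the following to the network.

- An island $y_g$, joined to $o$ by an edge of length $s_g$.
- For each clause $C$ of $g$, an island $z_{g,C}$, joined to $y_g$ by an edge of length $s_g-1$.
- For each clause $C$ and each $j\in\{1,\dots,s_g\}$, an edge of length $s_g$ from $u_{C,j}$ to $z_{g,C}$ whose $j$-th link is plain. Here $u_{C,j}=y_h$ if $j=s_h+1$ for some $h\in C$, and $u_{C,j}=o$ otherwise.

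Note that $u_{C,j}=o$ for all odd $j$.

**Fact 24.** *Gate $g$ is true iff $s_g\cdot o\sim s_g\cdot y_g$.*

*Proof.* We use induction on $g$, and write $s=s_g$. One $s$-class $K$ consists of $o$ and the islands of earlier gates. Another, $K'$, consists of the islands of gate $g$. Islands of later gates are at distance more than $s$ from both, so they are never used.

By Lemma 17, the handovers from $K$ to $K'$ are exactly those that start with $j$ agents on some $u_{C,j}$ and $s-j$ agents on $z_{g,C}$. Call these handovers and their reverses *crossings*.

($\Rightarrow$) Let all members of $C$ be true. Perform the crossings of $C$ for $j=s,\dots,1$. Before crossing $j$, the $j$ agents still in $K$ must move to $u_{C,j}$. Only two kinds of moves are needed, for $h\in C$.

- The $s_h+1$ agents go from $o$ to $y_h$. This is possible by Lemma 17(2).
- After the next crossing, the remaining $s_h$ agents return to $o$. This is possible by induction.

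Finally, all $s$ agents go from $z_{g,C}$ to $y_g$ by Lemma 17(2).

($\Leftarrow$) Take a sequence of handovers from $s\cdot o$ to $s\cdot y_g$. Consider the segment that ends when $K'$ first holds all agents and starts at the last earlier moment when $K'$ is empty.

Fewer than $s$ agents have no handover inside $K'$: distances there are at least $s-1$, and the edges of that length have no plain link. A crossing needs all agents on its two islands. Hence all crossings of the segment use the same island $z_{g,C}$.

Let $h\in C$, and take the last crossing of the segment that lowers the number of agents in $K$ from $s_h+1$ to $s_h$. It leaves these agents on $y_h$. The next crossing lowers their number again, so it finds them on $o$. The handovers in between show that $s_h\cdot y_h\sim s_h\cdot o$. By induction $h$ is true. Hence $g$ is true. ∎

Set $n=s_m$, and attach to $y_m$ a path of $n-1$ plain links whose new nodes are outside the zone. Its last node can be visited iff $n\cdot o\sim n\cdot y_m$.

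If this equivalence holds, the fleet can gather on every island, since the only $n$-classes are those of $o$ and $y_m$. Every node is at distance less than $n$ from some island, so every node can be visited. Thus a covering execution exists iff gate $m$ is true. The construction needs only logarithmic space. ∎

**Proposition 25.** *There are infinitely many positive instances of $\mathit{Coverage}_{fb}$ in which every covering execution has length $2^{\Omega(|V|^{1/3})}$.*

*Proof.* Give each gate $g$ the single clause $\{1,\dots,g-1\}$. All gates are true, $|V|=O(m^3)$, and $n,r=O(m)$. Let $T_g$ be the least number of handovers between $s_g\cdot o$ and $s_g\cdot y_g$.

The subsequences found for different $h$ in Fact 24 are disjoint, because $K$ holds different numbers of agents during them. So $T_g\ge1+\sum_{h<g}T_h$, which gives $T_m\ge2^{m-1}$. A covering execution passes through the profile $n\cdot y_m$. By Theorem 18, its length is $\Omega(2^m/m^4)$. ∎

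**Proposition 26.** *$\mathit{Reachability}_{fb}$ is PSPACE-hard.*

*Proof.* We reduce from the problem of Theorem 10. We may assume that the given block is horizontal, is not yet at the left edge, and has no horizontal or fixed block to its left. Otherwise the answer is immediate.

Let $e_1,e_2$ be the first two cells of its row. Call a position *winning* if $e_1$ holds a horizontal block and $e_2$ is empty. Horizontal blocks keep their row and their order, so the instance is positive iff a winning position can be reached.

Ignore the cells with fixed blocks, and build the following network.

- Each cell $e$ has islands $h_e$ and $v_e$, joined by an edge of length 2. Cell $e_2$ also has the island $o$, joined to $h_{e_2}$ by an edge of length 2.
- For horizontally adjacent cells $e,f$, join $h_e$ and $h_f$ by an edge of length 5 whose middle link is plain. Do the same with $v_e$ and $v_f$ for vertically adjacent cells.
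- Join $o$ to $h_{e_1}$ by an edge of length 4, and to every other island by an edge of length 6.

A profile *represents* a position if it consists of two agents on $h_e$ for each cell $e$ with a horizontal block, two on $v_e$ for each cell $e$ with a vertical block, and three anywhere on the islands of the empty cell. Let $\sigma_0$ represent the initial position, with these three agents together. Let $n$ be its number of agents. The target is $[\sigma_0]$. We show that a winning position can be reached iff $\sigma_0\sim n\cdot o$.

($\Rightarrow$) Three gathered agents can move among the islands of their cell. To slide a horizontal block from $e$ into the empty cell $f$, move them to $h_f$ and make a tight handover to $h_e$. This leaves two agents on $h_f$ and three on $h_e$. Vertical slides are simulated in the same way.

In a winning position, move the three agents to $o$. Since $3+2>4$, the two agents on $h_{e_1}$ can join them. Since $5+2>6$, every other pair can then join them as well.

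($\Leftarrow$) Let $\sigma$ represent a position that is not winning. We list its handovers using Lemma 17.

- *Within a cell.* Two agents have no handover, since the edges of length 2 have no plain link. Handovers within the empty cell preserve the position.
- *Between $o$ and $h_{e_1}$.* The only shortest path has length 4 and no plain link, so five agents are needed. The island $o$ is occupied only when $e_2$ is empty. So there would be three agents on $o$ and two on $h_{e_1}$, and the position would be winning.
- *Between any other islands of different cells.* Their distance is at least 5, and they hold at most five agents. So the handover is tight and uses one edge of length 5. Its plain link is the third from either end, so the giving island holds three agents and the receiving island two. This is a legal slide.

Hence, if no winning position can be reached, every profile equivalent to $\sigma_0$ represents a position. The profile $n\cdot o$ does not, since it has no agent in cell $e_1$. ∎

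Theorem 8 and Propositions 20, 23 and 26 give:

**Theorem 27.** *$\mathit{Coverage}_{fb}$ is P-complete, and $\mathit{Reachability}_{fb}$ is PSPACE-complete.*

## 5 Free-Base Topological Graphs with Few Islands

With one island there is only one profile of $n$ agents, so every configuration is reachable. With any fixed number of islands, a profile fits in logarithmic space.

### 5.1 Upper bounds

**Proposition 28.** *For every fixed $r$, $\mathit{Reachability}_{fb[r]}$ and $\mathit{Coverage}_{fb[r]}$ are in NL.*

*Proof.* Name each island by its least node. Reingold's algorithm finds the island of a node of $Z$ in logarithmic space. It also yields a profile of the target: each $H$-component of the occupied nodes meets $Z$, and we root all its agents at its least node in $Z$.

The algorithm stores a profile in $O(r\log(n+1))$ bits, starting from $n\cdot o$, and guesses handovers. Definition 16 only requires upper bounds on distances, which are certified by guessing paths node by node. For Reachability, it accepts on meeting the target profile. For Coverage, it takes each node $x$ in turn and guesses handovers leading to a profile $\tau$ with $\tau(a)>d(a,x)$ for some $a$. Correctness follows from Theorem 18. ∎

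### 5.2 Lower bounds

The next proof adapts the known NL-hardness of distances in undirected graphs (see Tantau [2007]).

**Proposition 29.** *$\mathit{Coverage}_{sm}$ and $\mathit{Reachability}_{fb[2]}$ are NL-hard.*

*Proof.* Take a directed graph with layers $0,\dots,m$, where $m\ge3$, whose arcs go from each layer to the next. Let $B$ be the source in layer 0, and $t$ the target in layer $m$. Turn every arc into a plain link. Join $B$ to each other original node by a private path of $m+1$ plain links. Then $t$ is at distance $m$ from $B$ if a directed path exists, and at distance $m+1$ otherwise. The graph is sight-moveable.

For Coverage, attach a new leaf to $t$ by a plain link and take $n=m+1$. By Theorem 8, the instance is positive iff a directed path exists.

For Reachability, add instead the communication edge $Bt$. There are now two islands, $o$ and $\{t\}$. Their distance is $m-1$ if a directed path exists, and $m$ otherwise. All edges of $H$ are movement edges. By Lemma 17, a fleet of $m-1$ agents can gather on $t$ exactly in the first case. ∎

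Propositions 28 and 29 give:

**Theorem 30.** *$\mathit{Coverage}_{fb[r]}$ is NL-complete for every fixed $r\ge1$, and $\mathit{Reachability}_{fb[r]}$ is NL-complete for every fixed $r\ge2$.*

## 6 Related Work

| Class | Reachability | Coverage |
|---|---|---|
| Single-exception | PSPACE-complete | PSPACE-complete |
| Free-base | PSPACE-complete | P-complete |
| Free-base, at most $r$ islands, $r\ge2$ fixed | NL-complete | NL-complete |
| Sight-moveable | always positive [Charrier et al.] | NL-complete |

*Table 1: Complexity on the four classes.*

The closest work is that of Charrier et al. [2019], from which we take the model, the sight-moveable condition and the idea of Lemma 15. That paper places $\mathit{Coverage}_{sm}$ in LOGSPACE by reducing bounded distance to connectivity in an undirected layered graph. A path in that graph may return to earlier layers, so the reduction loses the length bound. By Proposition 29, the LOGSPACE claim would imply LOGSPACE = NL. The journal version [Charrier et al., 2020] states an NL bound, and this is the bound that Proposition 28 extends.

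Hollinger and Singh [2012] proved NP-hardness of connected planning with a bounded horizon, and Tateo et al. [2018] proved PSPACE-completeness of reachability. Charrier et al. [2020] obtain PSPACE-completeness of coverage on undirected graphs. Calviac et al. [2023] prove PSPACE-hardness of connected path finding on subgraphs of three-dimensional grids with range-based communication. Theorem 11 shows that hardness already appears one edge away from the sight-moveable class.

Fioravantes et al. [2025] give parameterized algorithms for collision-free path finding with range-based communication on tree-like graphs. Suzuki and Okumura [2026] study the hardness of makespan optimization for unlabeled agents under proximity constraints. Our algorithms concern feasibility, allow agents to share nodes, and need no bound on treewidth or on the number of agents.

## 7 Conclusion

For polynomial-time coverage, the sight-moveable condition is needed only on links that do not touch the base. For reachability, the same holds when the number of islands is bounded. Unless P = PSPACE, this bound cannot be removed in general, and neither problem tolerates one arbitrary exempt link elsewhere.

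Searching all profiles decides reachability in time $(n+1)^r\,(|V|+n)^{O(1)}$. We leave open whether the problem is fixed-parameter tractable in $r$. Our lower bounds use abstract graphs, and it is also open whether they hold when communication between agents is visibility in a planar environment.
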